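# The Unlearnability of Symbolic Automata over BDDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automata (s-FAs) label their transitions with predicates, and over bit-vector alphabets these predicates are usually ordered binary decision diagrams (OBDDs). Both finite automata and OBDDs can be learned in polynomial time from membership and equivalence queries. We prove that their combination cannot. Every learner for s-FAs of size $N$ over OBDDs makes $2^{N^{\Omega(1)}}$ queries or proposes an automaton of size $2^{N^{\Omega(1)}}$. The bound is unconditional, holds for randomized learners with unlimited computation, and extends to guards that are automata or tree automata. For these algebras it proves a conjecture of Argyros and D'Antoni. A superpolynomial bound persists when hypotheses may use arbitrary decomposable circuits (DNNFs) as guards. As a consequence, unambiguous finite automata cannot be learned with polynomially many queries and polynomial-size NFAs or context-free grammars. Finally, we show that s-FAs over OBDDs become learnable in polynomial time once hypothesis guards may use addition modulo two.

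## 1 Introduction

Angluin's $L^*$ algorithm [1] learns a finite automaton in polynomial time from a teacher who answers membership and equivalence queries. Its cost grows with the alphabet, which has led to algorithms for *symbolic* automata, whose transitions carry predicates from a Boolean algebra [5,12].

The $MAT^*$ algorithm of Argyros and D'Antoni [4] turns a learner for the predicates into a learner for s-FAs. It is efficient when unions of pairwise disjoint predicates have small representations. Its authors also show that learnability of the predicates is necessary. This leaves the learnable algebras in which disjoint unions blow up, and they conjecture that no efficient algorithm exists for those.

The gap contains all three of their examples of algebras that need membership queries: OBDDs, tree automata, and s-FAs themselves. These have been regarded as positive applications of $MAT^*$ [4,13], but none satisfies the condition on unions. The following question has therefore remained unanswered:

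*Can symbolic automata over BDDs be efficiently learned?*

We show that they cannot, and we identify a change to the hypotheses that makes them learnable. Throughout, a learner pays for the size of its hypotheses as well as for the number of its queries. This is the standard polynomial-query model [17], and every polynomial-time learner belongs to it. The definition in [4] mentions only the number of queries. Section 6 shows that the distinction is essential.

The lower bounds use a function $g$ that no small hypothesis can express, but that a random small target imitates with tiny error at every point. The teacher answers as though the target were $g$. The learner cannot propose $g$, and it is very unlikely to find a point where the target differs from $g$.

*Contributions.* Our results are:

- An unconditional lower bound of $2^{N^{\Omega(1)}}$ for learning s-FAs over OBDDs, s-FAs or tree automata, even with nondeterministic hypotheses (Section 4).
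- A lower bound of $N^{\tilde\Omega(\sqrt{\log N})}$ when hypothesis guards are arbitrary DNNFs, and the same bound for learning unambiguous finite automata with NFAs or context-free grammars (Section 5).
- A polynomial-time learner for s-FAs over OBDDs whose intermediate hypotheses use parity guards (Section 6).

## 2 Background

### 2.1 Boolean Algebras and Symbolic Automata

An *s-FA* over a Boolean algebra $\mathcal A$ with domain $\mathfrak D$ is a tuple $M=(\mathcal A,Q,q_{\rm init},F,\Delta)$. Its transitions $(q,\varphi,q')\in\Delta$ carry predicates $\varphi$ of $\mathcal A$, called *guards*. It reads words whose *letters* are elements of $\mathfrak D$. It is *deterministic* if the guards leaving each state are pairwise disjoint, and *complete* if they cover $\mathfrak D$.

The *BDD algebra* $\mathcal B_n$ has domain $\{0,1\}^n$. Its predicates are the OBDDs with order $x_1<\dots<x_n$, and the size of a predicate is its number of nodes. A left-to-right computation that has at most $w$ memory states at each position is an OBDD of size at most $nw+2$. The *size* of an s-FA is $n+|Q|$ plus the total size of its guards.

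An s-FA over $\mathcal B_n$ is *canonical* if it is deterministic, complete and state-minimal, has at most one transition for each ordered pair of states, and has reduced guards. All targets in our lower bounds are canonical.

*Example 1 (Disjoint unions).* Let a letter consist of bits $d_1,\dots,d_k$ followed by an address $i$. The predicates $(i=j)\wedge d_j$ are small and pairwise disjoint. Their union needs $2^k$ nodes, because an OBDD for it must remember all the $d_j$.

Example 1 shows that $MAT^*$ may build large guards. It does not rule out other learners, which could keep the $k$ predicates on separate transitions.

A *DNNF* [11] is a circuit of binary $\wedge$ and $\vee$ gates over literals and constants, in which the two inputs of every $\wedge$ gate mention disjoint sets of variables. Its size is its number of gates. DNNFs polynomially simulate OBDDs in any order, nondeterministic read-once branching programs, and DNF formulas.

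Logarithms are in base two, and $\tilde\Omega(t)$ means $\Omega(t/\log^{O(1)}t)$.

### 2.2 Learning Model

A *membership query* asks whether the target accepts a word. An *equivalence query* proposes a hypothesis, and the teacher either confirms it or returns a word on which it is wrong.

**Definition 1.** *A learner for a class of targets has* cost $K$ *if it makes at most $K$ queries, its hypotheses and its output have size at most $K$, and for every target and teacher its output is correct with probability at least $1/2$.*

The learner may know $n$ and the size bound $N$ of the class. Its computation and the lengths of its membership queries are free. Its hypotheses may be nondeterministic, incomplete or non-minimal.

## 3 The Adversary

We first reduce the lower bounds to statements about Boolean functions.

**Definition 2.** *A* coloured partition *$P$ is a partition of $\{0,1\}^n$ into parts, each coloured $0$ or $1$. We write $P(x)$ for the colour of the part containing $x$. A function $g:\{0,1\}^n\to\{0,1\}$ is* $(p,s,\varepsilon)$-imitable *if there is a random coloured partition $P$ with at most $p$ parts, each having an OBDD of size at most $s$, such that $\Pr[P(x)\ne g(x)]\le\varepsilon$ for every $x$.*

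A hypothesis *expresses* $g$ if the one-letter words that it accepts are exactly the letters in $g^{-1}(1)$. In that case $g^{-1}(1)$ is a union of some of its guards.

**Lemma 1.** *Let $g$ be $(p,s,\varepsilon)$-imitable, with $p\le 2^n$. Suppose that no allowed hypothesis of size at most $K$ expresses $g$, and that*
$$(K+1)\max(\varepsilon,2^{-n})<1/2 .$$
*Then the canonical s-FAs over $\mathcal B_n$ with at most $p+3$ states and size at most $p(s+13n)$ have no learner of cost $K$.*

*Proof.* Draw $P$, and let $\varphi_1,\varphi_2,\dots$ be the reduced OBDDs of its nonempty parts. Identify letters with residues modulo $2^n$ and draw an independent uniform letter $\sigma$. The target $M$ has the transitions
$$q_{\rm init}\xrightarrow{\varphi_j}q_j,\qquad q_j\xrightarrow{x=\sigma+j}q_{\rm acc},\qquad q_j\xrightarrow{x\neq\sigma+j}q_{\rm rej},$$
and both $q_{\rm acc}$ and $q_{\rm rej}$ move to $q_{\rm rej}$ on every letter. The final states are $q_{\rm acc}$ and the $q_j$ whose part has colour $1$.

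All states are reachable. Only $q_{\rm init}$ accepts a word of length two. The states $q_j$ accept different words of length one, $q_{\rm acc}$ accepts only the empty word, and $q_{\rm rej}$ accepts nothing. Thus $M$ is canonical. The guards leaving $q_j$ have $n+2$ nodes each, which gives the size bound.

Let $L_g$ be the language of one-letter words $x$ with $g(x)=1$. On a fixed word, $M$ and $L_g$ disagree with probability at most $\varepsilon$ if its length is one, $2^{-n}$ if its length is two, and $0$ otherwise.

For a hypothesis $H$ of size at most $K$, let $x_H$ be the first letter on which $H$ disagrees with $g$. The teacher for $M$ returns $x_H$ whenever it is a true counterexample, and otherwise answers truthfully in some fixed way.

Fix the learner's random choices. In the *ideal run*, membership queries are answered according to $L_g$ and every hypothesis $H$ receives $x_H$. We stop this run if it is about to exceed cost $K$. It does not depend on $M$, and it determines at most $K+1$ words: the queried words, the counterexamples, and $x_H$ for the output $H$, if there is one.

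With probability greater than $1/2$, $M$ agrees with $L_g$ on all these words. The real run then coincides with the ideal run, and the learner fails. Averaging over the learner's random choices gives one target on which it fails with probability greater than $1/2$. ∎

Every counterexample in the ideal run is a single letter. The lower bounds therefore also apply to learners whose budget is polynomial in the longest counterexample received so far.

## 4 An Exponential Lower Bound

### 4.1 The Election Function

Let $k$ be a sufficiently large power of two and let $T=k^2$. An input consists of $T$ *blocks*. Each block is a table $u:[k]\to[k]$ followed by an index $i\in[k]$, all written in binary. Thus $n=T(k+1)\log k$.

The block $(u,i)$ *votes for* the candidate $a\in[k]$ if $i$ is the first position at which $a$ occurs in $u$. A block votes for at most one candidate. A candidate *wins* if it receives at least $5T/8$ votes. Define
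$$g(x)=1\iff\text{no candidate wins in }x .$$

For a fixed $a$, we can test whether a block votes for $a$ with $2(k+1)$ memory states. We store the first position of $a$, if there has been one, and one bit for the comparison in progress. Finding the vote without knowing $a$ is much harder, because the table is read before the index.

### 4.2 Imitating the Function

**Lemma 2.** *The election function is $(2k,\,O(k^7n),\,e^{-k/32})$-imitable.*

*Proof.* Choose candidates $r_1,\dots,r_T$ independently and uniformly. For an input $x$, form the *sample*: the list of those $r_t$ such that block $t$ votes for $r_t$.

Run the majority algorithm of Boyer and Moore [10] on the sample. It reads the list once, stores one candidate and one counter, and returns the strict majority element if there is one. Let $w(x)\in[k]$ be its output, with a fixed default for the empty list.

Partition the inputs according to the value of $w(x)$ and whether $w(x)$ wins. A part has colour $0$ if $w(x)$ wins, and colour $1$ otherwise. There are at most $2k$ parts.

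An OBDD for a part with $w(x)=a$ tests block $t$ for a vote for $r_t$ and for a vote for $a$. It also stores the state of the majority algorithm and the number of votes for $a$. It needs at most $(2k+2)^2\cdot k(T+1)\cdot(T+1)=O(k^7)$ memory states.

If $g(x)=1$, the colour is always correct. Suppose that $a$ wins in $x$. Let $Z_t$ be $1$ if block $t$ contributes $a$ to the sample, $-1$ if it contributes another candidate, and $0$ otherwise. These variables are independent, and the colour is correct if $\sum_tZ_t>0$.

The expectation of $(4/5)^{Z_t}$ is $1-1/(5k)$ for blocks that vote for $a$, and at most $1+1/(4k)$ for the others. By Markov's inequality,
$$\Pr\Big[\sum_tZ_t\le0\Big]\le\exp\Big(-\frac{5T}{8}\cdot\frac1{5k}+\frac{3T}{8}\cdot\frac1{4k}\Big)=e^{-k/32}.\qquad∎$$

### 4.3 Hardness of Expressing the Function

**Lemma 3.** *If $g^{-1}(1)$ is a union of OBDDs with at most $2^{k/200}$ nodes each, then the union has at least $2^{T/13-1}$ members.*

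*Proof.* Let $\mu$ be the distribution in which all tables are uniform permutations, all indices are uniform, and all choices are independent. The votes are then independent and uniform, so
$$\mu(g^{-1}(0))\le k\,2^Tk^{-5T/8}\le1/2 .$$
It suffices to show that an OBDD $\varphi\subseteq g^{-1}(1)$ with at most $2^{k/200}$ nodes has $\mu(\varphi)\le2^{-T/13}$. The node *reached* by a prefix of the input is the first node on its path that is a terminal or tests a later variable.

*One block.* Fix $t$ and the node $v$ reached before block $t$. For a node $w$, let $U_w$ be the set of permutations that lead from $v$ to $w$ when read as the table of block $t$. Put
$$A(w,i)=\{u(i):u\in U_w\}.$$
Call $i$ *narrow for $w$* if $|A(w,i)|<7k/8$. Call the block *narrow* if its index is narrow for the node reached after its table.

Suppose $w$ has at least $k/16$ narrow indices. Expose a uniform permutation at $k/16$ of them, one at a time. Each value is uniform among more than $15k/16$ possibilities, so
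$$\Pr[u\in U_w]\le(14/15)^{k/16}.$$
The probability of reaching any such node is at most $2^{k/200}(14/15)^{k/16}$. This is at most $1/16$ for large $k$, since $\frac1{16}\log\frac{15}{14}>0.006$.

At every other node, the index is narrow with probability less than $1/16$. Hence each block is narrow with probability at most $1/8$, whatever the earlier blocks are.

*All blocks.* Let $\nu(x)$ be the number of narrow blocks. Then $\mathbb E_\mu[2^\nu]\le(9/8)^T$, and so
$$\mu(\nu>T/4)\le(9/8)^T2^{-T/4}\le2^{-T/13}.$$

It remains to show that every $x$ in the support of $\mu$ that $\varphi$ accepts has $\nu(x)>T/4$. Suppose not. Let $w_t$ be the node reached after the $t$-th table and $i_t$ the $t$-th index, and let $A_t=A(w_t,i_t)$ be the corresponding set for block $t$. Then
$$\sum_t|A_t|\ge\frac{3T}4\cdot\frac{7k}8>\frac{5T}8\cdot k .$$
Some candidate $a$ therefore belongs to at least $5T/8$ of the sets $A_t$.

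In each of those blocks, replace the table by a permutation $u$ that leads to the same node $w_t$ and has $u(i_t)=a$. The nodes reached at the block boundaries do not change, so $\varphi$ accepts the new input. But $a$ wins in that input, a contradiction. ∎

We can now state the main result.

**Theorem 1.** *For every sufficiently large power of two $k$, let $n=k^2(k+1)\log k$ and $N=k^{12}$. Consider the canonical s-FAs over $\mathcal B_n$ with at most $2k+3$ states and size at most $N$. Every learner for this class whose hypotheses are s-FAs over $\mathcal B_n$, deterministic or not, has cost greater than*
$$2^{k/200}=2^{\Omega(N^{1/12})}.$$

*Proof.* Let $K=\lfloor2^{k/200}\rfloor$. A hypothesis of size at most $K$ has at most $K$ guards, each with at most $K$ nodes. By Lemma 3 it does not express $g$. Also $(K+1)\max(e^{-k/32},2^{-n})<1/2$. Apply Lemmas 1 and 2. The targets have size $O(k^8n)\le k^{12}$. ∎

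A union of $|Q|$ OBDDs of size at most $N$ has size at most $N^{|Q|}$. Hence $MAT^*$ learns this class at cost $2^{O(k\log k)}$ [4, Theorem 1], which is optimal up to the logarithmic factor in the exponent.

**Corollary 1.** *Learning s-FAs of size $N$ has cost $2^{N^{\Omega(1)}}$ over each of the following algebras: DFAs, deterministic s-FAs, and deterministic bottom-up tree automata.*

*Proof.* Take DFAs over $\{0,1\}$, so that letters are binary strings. In the targets of Lemma 1, replace each guard by a DFA for the same set of strings of length $n$, and send letters of every other length to $q_{\rm rej}$. The size grows by a factor $O(n)$.

Conversely, a DFA with $S$ states, restricted to length $n$, is an OBDD with at most $nS+2$ nodes. The proof of Theorem 1 therefore applies, with a loss of a factor $O(n)$ in the cost.

Deterministic s-FAs over the domain $\{0,1\}$ are DFAs. So are deterministic bottom-up tree automata over one constant and two unary symbols. ∎

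## 5 A Lower Bound for Decomposable Guards

The election function becomes easy if each index is read before its table. One might therefore hope to avoid Theorem 1 by reordering variables or by using nondeterminism inside the guards. We now show that neither gives an efficient learner.

### 5.1 The Function

A DNF is *unambiguous* if no assignment satisfies two of its terms. We use the following theorem of Balodis et al. [6], in the form recorded in [14, Theorem 6].

**Fact 1.** *For every $c$ there is an unambiguous DNF $f$ on $m\le\mathrm{poly}(c)$ variables, with at most $c$ literals per term, whose $0$-certificate complexity is $C=\tilde\Omega(c^2)$. That is, some $z^*\in f^{-1}(0)$ agrees, on any set of fewer than $C$ variables, with some assignment satisfying $f$.*

Fix such an $f$, without contradictory terms, for a large $c$. Set
$$b=2c,\quad h=mb,\quad \ell=64h,\quad L=2c^3+1,\quad T=mL,\quad n=T\ell .$$

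*The encoding.* Fix a matrix $E\in\mathbb F_2^{h\times\ell}$ of rank $h$ in which every $\ell/4$ columns span a subspace of codimension at most $7$. A random matrix has these properties with positive probability. Its rank is smaller than $h$ with probability at most $2^{h-\ell}$. Some subspace of codimension $8$ contains $\ell/4$ of its columns with probability at most $2^{8h}2^\ell2^{-2\ell}$.

Divide the rows of $E$ into matrices $E_1,\dots,E_m$ with $b$ rows each. For $v\in\mathbb F_2^b$ let
$$\mathrm{ip}(v)=v_1v_2+v_3v_4+\dots+v_{b-1}v_b .$$
This function takes each value on at least a quarter of its domain. The matrix $((-1)^{\mathrm{ip}(\alpha+\beta)})_{\alpha,\beta}$ has orthogonal rows, because $\mathrm{ip}(\alpha+\beta)+\mathrm{ip}(\alpha'+\beta)$ is a nonconstant affine function of $\beta$ when $\alpha\ne\alpha'$.

An input $x$ consists of $T$ blocks $y_1,\dots,y_T\in\mathbb F_2^\ell$. A block $y$ encodes the assignment
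$$z(y)=(\mathrm{ip}(E_1y),\dots,\mathrm{ip}(E_my)).$$
A term of $f$ *prevails* in $x$ if each of its literals is true in $z(y_t)$ for at least $3T/4$ values of $t$. In this section,
$$g(x)=1\iff\text{no term prevails in }x .$$

### 5.2 Imitating the Function

**Lemma 4.** *The function $g$ is $(2^{c^2+1},\,2^{O(c^2\log c)},\,ce^{-L/8})$-imitable.*

*Proof.* We recall why $f$ has a decision tree of depth at most $c^2$ that finds the satisfied term, if there is one. In each round, choose a term that is not yet falsified, query its variables, and stop if it is satisfied. Any two terms contain opposite literals, so each round queries a new variable of every other surviving term. After $c$ rounds, any surviving term is satisfied.

Divide the blocks into $L$ groups of $m$. In each group, independently, choose a uniform bijection between its blocks and the variables of $f$. Let $\hat z_i$ be the majority value of $z_i(y_t)$ over the $L$ blocks assigned to variable $i$.

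Partition the inputs by the leaf that $\hat z$ reaches in the decision tree. A leaf with no satisfied term gives one part, of colour $1$. A leaf with satisfied term $\tau$ gives two parts: colour $0$ if $\tau$ prevails, and colour $1$ otherwise.

An OBDD for a part keeps at most $c^2$ counters up to $L$ for the queried values $\hat z_i$. It keeps at most $c$ counters up to $T$ for the literals of $\tau$. Within a block, it computes $E_iy$ only for the variables of $\tau$ and for the variable assigned to that block. The number of memory states is at most
$$(L+1)^{c^2}(T+1)^c\,2^{(c+1)b}=2^{O(c^2\log c)}.$$

If $g(x)=1$, the colour is always correct. Suppose that $\tau$ prevails. For each literal of $\tau$, the number of assigned blocks in which it is true is a sum of $L$ independent indicators, with mean at least $3L/4$. By Hoeffding's inequality, the literal is false in $\hat z$ with probability at most $e^{-L/8}$. If all the literals are true in $\hat z$, the tree finds $\tau$ and the colour is correct. ∎

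### 5.3 Hardness of Expressing the Function

A DNNF for $g$ can be made *smooth* with an increase in size that is polynomial in its size and $n$ [11]. We take this to mean that it has no constants, that both inputs of each $\vee$ gate mention the same variables, and that the output mentions all variables.

Given a division of the variables into a left and a right side, a *rectangle* is a product of a set of left assignments and a set of right assignments. A block is *split* if it has at least $\ell/4$ variables on each side.

**Lemma 5.** *The set accepted by a smooth DNNF of size $S$ on our $n$ variables is a union of at most $S^{64T}$ rectangles. Each has its own division of the variables, which splits at least $7T/8$ blocks.*

*Proof.* Every accepted input has a *proof tree*. It is obtained by starting at the output and keeping one true input of each $\vee$ gate and both inputs of each $\wedge$ gate. Every variable occurs at exactly one leaf. Two gates of the tree either lie on a common branch or mention disjoint sets of variables.

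Process the tree from the leaves upward. Mark a gate when at least $h$ leaves below it are not yet owned, and let it *own* those leaves. The root is always marked and owns the remaining leaves. Each marked gate owns fewer than $2h$ leaves, and at most $n/h=64T$ gates other than the root are marked. There are thus at most $S^{64T}$ possible sets $\Gamma$ of marked gates.

Among the gates of a proof tree, ancestry in the tree coincides with reachability in the circuit. So $\Gamma$ determines the nearest marked descendants of each $\gamma\in\Gamma$, and also the set $V_\gamma$ of variables that $\gamma$ owns.

Let $X_\Gamma$ be the set of inputs having a proof tree with marked set $\Gamma$. Choose any $x^\gamma\in X_\Gamma$ for each $\gamma\in\Gamma$. From the tree for $x^\gamma$, take the fragment between $\gamma$ and its nearest marked descendants. These fragments fit together into a proof tree for the input that equals $x^\gamma$ on each $V_\gamma$. That input is therefore accepted.

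Now put each $V_\gamma$ on the left or on the right, independently and uniformly. In a given block, the number of left variables has mean $\ell/2$ and variance at most $2h\ell/4=\ell^2/128$. By Chebyshev's inequality, the block fails to be split with probability at most $1/8$. Hence some choice splits at least $7T/8$ blocks.

For this choice, the product of the left and right projections of $X_\Gamma$ contains $X_\Gamma$ and consists of accepted inputs. ∎

**Lemma 6.** *Every smooth DNNF for $g$ has size $S\ge2^{bC/4096}$.*

*Proof.* Let $\mu$ choose the blocks independently and uniformly subject to $z(y_t)=z^*$. Since $f(z^*)=0$, we have $g=1$ on the support of $\mu$. By Lemma 5 there is a rectangle $R\subseteq g^{-1}(1)$ that splits at least $7T/8$ blocks and has
$$\mu(R)\ge2^{-D},\qquad D=64T\log S .$$

Write each block as $y_t=y_t'+y_t''$, where the two summands are supported on the left and right sides. Let $W$ be the set of pairs $(t,i)$ such that block $t$ is split and $i\in[m]$. For $(t,i)\in W$ put
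$$X_{t,i}=E_iy_t',\qquad Y_{t,i}=E_iy_t'' .$$
Then $z_i(y_t)=\mathrm{ip}(X_{t,i}+Y_{t,i})$.

*Probabilities under $\mu$.* For a uniform split block $y$, the pair $(Ey',Ey'')$ is uniform on a subspace of codimension at most $14$. Each of its values has probability at most $2^{14-2mb}$. The vector $Ey$ is uniform, so $\Pr[z(y)=z^*]=\prod_i\pi_i$, where $\pi_i=\Pr_v[\mathrm{ip}(v)=z_i^*]\ge1/4$.

Prescribe $(E_iy',E_iy'')$ for all $i$ in a nonempty set $J_0$. At most $\prod_{i\notin J_0}(\pi_i2^{2b})$ values of $(Ey',Ey'')$ agree with the prescription and encode $z^*$. Its probability under $\mu$ is therefore at most $2^{14-(2b-2)|J_0|}$. The blocks are independent and $b\ge128$. Thus, for every $J\subseteq W$ and every value $\xi$,
$$\mu\big((X_J,Y_J)=\xi\big)\le2^{-(2b-16)|J|}\le2^{-15b|J|/8}.\tag{1}$$

*Fixing a few coordinates.* Let $\rho$ be $\mu$ conditioned on $R$. Choose an inclusion-maximal $I\subseteq W$ such that some value of $(X_I,Y_I)$ has $\rho$-probability at least $2^{-7b|I|/4}$. The empty set qualifies, so $I$ exists. Since $\rho\le2^D\mu$, inequality (1) gives
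$$|I|\le8D/b .$$

Let $\rho'$ be $\rho$ conditioned on that value. Let $J\subseteq W\setminus I$ be nonempty. By maximality, every value of $(X_J,Y_J)$ has $\rho'$-probability less than $2^{-7b|J|/4}$. Summing over one component shows that every value of $X_J$, and every value of $Y_J$, has probability at most $2^{-3b|J|/4}$.

*The other coordinates are free.* Draw two independent inputs from $\rho'$, and combine the left side of the first with the right side of the second. The result lies in $R$. Let $Z_{t,i}$ be the value of $z_i(y_t)$ in it. For $(t,i)\in I$ we always have $Z_{t,i}=z_i^*$.

For nonempty $J\subseteq W\setminus I$, the matrix with entries $(-1)^{\sum_{\omega\in J}\mathrm{ip}(\alpha_\omega+\beta_\omega)}$ has spectral norm $2^{b|J|/2}$. The probability vectors of $X_J$ and $Y_J$ each have Euclidean norm at most $2^{-3b|J|/8}$. Hence
$$\Big|\mathbb E\,(-1)^{\sum_{\omega\in J}Z_\omega}\Big|\le2^{-b|J|/4}.$$
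These bounds sum to at most $(1+2^{-b/4})^{mT}-1$. This is less than $1$, because $2^{b/4}\ge2mT$ for large $c$. By Fourier inversion, every assignment to $(Z_\omega)_{\omega\in W\setminus I}$ has positive probability.

*Making a term prevail.* Let $I^*$ be the set of variables $i$ such that $(t,i)\in I$ for more than $T/8$ blocks $t$. Then
$$|I^*|\le\frac{8|I|}T\le\frac{4096\log S}b .$$
Suppose that $|I^*|<C$. By Fact 1, some assignment $z'$ agrees with $z^*$ on $I^*$ and satisfies a term $\tau$. By the previous step, some input in $R$ has $Z_{t,i}=z_i^*$ on $I$ and $Z_{t,i}=z_i'$ on $W\setminus I$.

In this input, a variable $i\in I^*$ has value $z_i'$ in every split block. Any other variable $i$ has value $z_i'$ in at least $7T/8-T/8=3T/4$ blocks. So $\tau$ prevails, contradicting $R\subseteq g^{-1}(1)$. Hence $|I^*|\ge C$, and the lemma follows. ∎

**Theorem 2.** *For every sufficiently large $c$ there are $n=\mathrm{poly}(c)$ and $N=2^{\Theta(c^2\log c)}$ with the following property. Every learner for canonical s-FAs of size at most $N$ over $\mathcal B_n$, whose hypotheses are nondeterministic s-FAs with DNNF guards, has cost at least*
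$$2^{\tilde\Omega(c^3)}=N^{\tilde\Omega(\sqrt{\log N})}.$$

*Proof.* A hypothesis of size $K$ that expresses $g$ gives a smooth DNNF for $g$ of size $\mathrm{poly}(K,n)$. By Lemma 6, no such hypothesis exists below some threshold $2^{\tilde\Omega(c^3)}$. The error in Lemma 4 and the quantity $2^{-n}$ are both at most $2^{-\Omega(c^3)}$. Apply Lemma 1. ∎

The same construction applies to ordinary automata. An NFA is *unambiguous* if it has at most one accepting run on each word.

**Corollary 2.** *Learning $N$-state unambiguous finite automata over $\{0,1\}$ has cost $N^{\tilde\Omega(\sqrt{\log N})}$, even if hypotheses may be arbitrary NFAs or context-free grammars.*

*Proof.* For the partition $P$ of Lemma 4, the language $\{x\in\{0,1\}^n:P(x)=1\}$ is a disjoint union of DFA languages. It has an unambiguous automaton with $2^{O(c^2\log c)}$ states.

An NFA or grammar of size $K$, restricted to length $n$, has a DNNF of size $\mathrm{poly}(K,n)$. To build it, pass to Chomsky normal form and create a gate for each nonterminal and interval. Every conjunction then joins two disjoint intervals.

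By Lemma 6, each hypothesis below the size threshold disagrees with $g$ on some string of length $n$. Repeat the ideal-run argument of Lemma 1, with $g^{-1}(1)$ in place of $L_g$ and these strings as counterexamples. ∎

We do not know whether Theorem 2 can be improved to an exponential bound.

## 6 Learning with Parity Guards

A DNNF can take unions of sets but cannot subtract one set from another. We now show that guards with cancellation remove the obstacle.

A *parity guard* of dimension $d$ consists of vectors $\alpha,\beta\in\mathbb F_2^d$ and matrices $A_0,A_1\in\mathbb F_2^{d\times d}$. Its value on $x\in\{0,1\}^n$ is $\alpha^{\top}A_{x_1}\cdots A_{x_n}\beta$. We use three standard properties.

- Sums and products of guards are computed by direct sums and tensor products. An OBDD of size $s$ has a parity guard of dimension at most $(n+1)s$ that vanishes on strings of other lengths. A disjoint union is a sum.
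- In polynomial time one can test whether a guard is zero on $\{0,1\}^n$, and otherwise find a witness. For each $j\le n$, it suffices to keep prefixes whose vectors $\alpha^\top A_{x_1}\cdots A_{x_j}$ form a basis for the span of all such vectors.
- The algorithm $\Lambda$ of Beimel et al. [7] learns a function of dimension $d$ from membership and equivalence queries. Its hypotheses have the same form, and its time is polynomial in $d$ and the length of the counterexamples.

**Theorem 3.** *Deterministic complete s-FAs of size $N$ over $\mathcal B_n$ can be learned in time polynomial in $N$ and the length of the longest counterexample, using deterministic complete s-FAs with parity guards as hypotheses. If the target is canonical, the learner can output the target itself, with OBDD guards, in polynomial time.*

*Proof.* We run a simplified form of $MAT^*$ [4] with $\Lambda$ as its predicate learner. We give the details because the time bound depends on how the partition checks are done.

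Write $\mathcal O$ for the membership oracle. Maintain a set $U$ of access words and a set $V$ of suffixes, both initially $\{\epsilon\}$. Write $w\sim w'$ if $\mathcal O(wv)=\mathcal O(w'v)$ for all $v\in V$. The words of $U$ are kept pairwise inequivalent, so $|U|\le|Q|$.

For $u,u'\in U$, let $\psi_{u,u'}=\{x\in\{0,1\}^n:ux\sim u'\}$. This is a union of guards leaving one state of the target, so it has dimension at most $(n+1)N$. Membership in it can be decided using $\mathcal O$. Run one copy of $\Lambda$ on each $\psi_{u,u'}$ until it proposes a guard $\varphi_{u,u'}$. Restart all copies whenever $U$ grows.

*Partition checks.* For each $u$, first test that the pairwise products of the guards $\varphi_{u,u'}$ are zero. Then test that their sum is one. A failure gives a letter $x$ that satisfies either none of these guards or at least two. If $ux$ is equivalent to no word of $U$, add it to $U$. Otherwise $x$ belongs to exactly one $\psi_{u,u'}$, so it is a counterexample for some copy of $\Lambda$.

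*Counterexamples.* When all checks pass, propose the s-FA with states $U$, initial state $\epsilon$, guards $\varphi_{u,u'}$, and final states given by $\mathcal O$. Suppose that $x_1\cdots x_t$ is a counterexample, with run $u_0,\dots,u_t$. The values $\mathcal O(u_jx_{j+1}\cdots x_t)$ differ at $j=0$ and $j=t$, so they differ at some consecutive $j$ and $j+1$.

If $u_jx_{j+1}\not\sim u_{j+1}$, then $x_{j+1}$ is a counterexample for the copy learning $\psi_{u_j,u_{j+1}}$. Otherwise add $x_{j+2}\cdots x_t$ to $V$ and $u_jx_{j+1}$ to $U$. The words of $U$ remain pairwise inequivalent.

There are at most $|Q|$ restarts. Between restarts, each of at most $|Q|^2$ copies receives polynomially many counterexamples. This proves the time bound.

*The output.* Suppose the target is canonical. The final hypothesis is deterministic, complete and equivalent to the target, and has no more states. It therefore has the same states and guards, up to representation. Convert each guard to a reduced OBDD level by level, keeping one prefix for each distinct subfunction and comparing subfunctions by the zero test. Each level has at most $N$ subfunctions. ∎

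Theorems 1 and 3 concern the same targets and the same final answer. They differ only in the guards allowed in intermediate hypotheses. The learner of Theorem 3 could also expand every parity guard into an OBDD before proposing it. It would then make polynomially many queries with possibly exponential hypotheses. No superpolynomial lower bound on the number of queries alone is therefore possible.

## 7 Related Work

*Learning symbolic automata.* The algorithms of [5,12] learn partitions of the alphabet from counterexamples. Argyros and D'Antoni [4] allow the predicate learner to make membership queries, and state the conjecture studied here. Fisman, Frenkel and Zilles [13] give a negative result for the propositional algebra, based on the hardness of learning its predicates. In our lower bounds the predicates are learnable in polynomial time [1,19]. Theorem 3 is a combination of $MAT^*$ with the algorithm of [7].

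*Lower bounds for query learning.* Lemma 1 is a randomized form of the certificate method of Hellerstein et al. [17] and Hegedűs [16]. The new step is the construction of imitable functions by sampling across many blocks. Angluin and Kharitonov [2] prove cryptographic hardness for NFAs and grammars, whatever the form of the hypotheses. That approach cannot give our results, since our targets and all unambiguous automata are learnable with weighted hypotheses (Theorem 3 and [7]).

*Communication complexity and succinctness.* Hrubeš [18] shows that a large partition number of a Boolean matrix is approximately witnessed by a submatrix of polynomial size. This contrasts with our constructions, whose hardness accumulates over many cuts of the input. Lower bounds for complementing unambiguous automata are given by Göös, Kiefer and Yuan [14], and against DNNFs and grammars by Arenas et al. [3]. Such size separations alone do not give lower bounds for learning, because they do not supply small targets that imitate the hard function.

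Several steps of Section 5 adapt known techniques. Arenas et al. [3] use a linear encoding to handle arbitrary divisions of the variables. Lemma 5 is a version with many cuts of the rectangle decomposition of Bova et al. [9], in the spirit of [8]. The fixing of coordinates and the Fourier estimate in Lemma 6 follow Göös et al. [15].
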